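# Exact and Exponentially Accurate Inference under Staggered Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel with staggered adoption, the effect of a policy on a treated unit depends on a counterfactual mean, which can be imputed when the matrix of means has low rank. Xia, Yan and Wainwright gave confidence intervals for this mean under heteroskedastic noise. Their coverage error is at best of order $n^{-1/2}$, where $n$ is the shorter side of the pre-treatment control block. We show that this rate cannot be improved for their interval, and we construct randomized procedures of the same first-order width that avoid it. For bounded outcomes, coverage is exactly nominal for every panel size, every mean matrix of the given rank and every independent noise distribution. For sub-Gaussian noise of unknown scale, the coverage error is $\exp(-n^{1/2-o(1)})$ with pervasive factors and $\exp(-n^{1-o(1)})$ with stronger signals. The latter exponent is optimal: no interval of width $O(n^{-1/2})$ has worst-case error below $e^{-Cn}$.

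## 1 Introduction

When units adopt a policy at different times, its effect on unit $i$ in period $t$ is measured against the mean outcome $M^\star_{i,t}$ that the unit would have had without it. If the matrix $M^\star$ has low rank, this mean can be recovered by matrix completion [Ath+21, BN21, CY23, YW24]. A confidence interval for it is judged by its width and by the distance between its actual and nominal coverage. This paper concerns the second quantity.

Yan and Wainwright [YW24] obtained intervals of optimal width under homoskedastic Gaussian noise. Xia, Yan and Wainwright [XYW24] extended the coverage guarantee to heteroskedastic sub-Gaussian noise, with an error of Berry–Esseen order. Later work treats irregular observation patterns, with asymptotic coverage [ADSS26], and the estimation of bilinear forms in multilayer panels [BBK26]. For eigenvectors of a fully observed matrix, an Edgeworth correction improves on the normal approximation [XZ24].

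Finite-sample coverage is available for other targets. Conformal methods [CWZ21, LX26] cover the realized counterfactual outcome under exchangeability, so their widths do not shrink. For the mean of a bounded scalar sample, conservative intervals can attain the Gaussian width [RW00, MR26]. We know of no earlier interval for $M^\star_{i,t}$ that has the width of [XYW24] and either exact or exponentially accurate coverage under unknown, heterogeneous noise laws.

We make three contributions. First, for bounded outcomes, we give a confidence set whose coverage is exactly $1-\alpha$, with no condition on signal strength, incoherence, leverage or variances. In the standard factor model it agrees to first order with the interval of [XYW24]. Second, in the sub-Gaussian setting of that paper, we remove the Berry–Esseen term from the coverage error and show that what remains can be made exponentially small. This result covers all bilinear forms of the missing block. Third, we prove lower bounds. They show that a new procedure was necessary, that exactness is impossible for sub-Gaussian noise, and that our exponent is optimal up to logarithms at high signal-to-noise ratio.

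Section 2 sets up the problem. Section 3 describes the procedures and states their guarantees informally, and Section 4 discusses what remains open. Precise statements and all proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Panel data in four-block form

Every missing entry of a staggered design belongs to a four-block sub-problem [XYW24, Appendix A], so we work with

$$
M^\star=\begin{bmatrix}M_a^\star&M_b^\star\\ M_c^\star&M_d^\star\end{bmatrix}\in\mathbb R^{N\times T},\qquad
Y=\begin{bmatrix}M_a^\star+E_a&M_b^\star+E_b\\ M_c^\star+E_c&?\end{bmatrix}.
$$

The block $M_a^\star$ is $N_1\times T_1$, and the noise entries are independent with mean zero. Put $n=\min\{N_1,T_1\}$, $\bar n=\max\{N_1,T_1\}$ and $\ell=\log(N+T)$. The target is $\theta^\star=\mathbf c_1^\top M_d^\star\mathbf c_2$ for given unit vectors $\mathbf c_1,\mathbf c_2$. Coordinate vectors give an entry $M^\star_{i,t}$, and hence an individual treatment effect.

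**Regularity conditions.** Let $M^\star=U^\star\Sigma^\star V^{\star\top}$ have known rank $r$ and smallest nonzero singular value $\lambda_r^\star$. Split $U^\star$ into its first $N_1$ rows $U_1^\star$ and the rest $U_2^\star$, and split $V^\star$ likewise. For a fixed $\kappa\ge1$, consider the following conditions.

- **(A1)** The eigenvalues of $\frac N{N_1}U_1^{\star\top}U_1^\star$ and $\frac T{T_1}V_1^{\star\top}V_1^\star$ lie in $[1/\kappa,\kappa]$.
- **(A2)** $\|U^\star\|_{2,\infty}^2\le\mu r/N$ and $\|V^\star\|_{2,\infty}^2\le\mu r/T$.
- **(A3)** Every noise entry has standard deviation in $[\sigma/\kappa,\sigma]$ and $\psi_2$-norm at most $\kappa\sigma$.

Constants $c,C$ depend only on $\kappa$ unless indicated. The inverse signal-to-noise ratio is $\rho=(\sigma/\lambda_r^\star)\sqrt{NT/n}$.

**The benchmark width.** Write $y^b=Y_b\mathbf c_2$ and $y^c=Y_c^\top\mathbf c_1$, with noise parts $e^b$ and $e^c$. Define

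$$
u=U_1^\star(U_1^{\star\top}U_1^\star)^{-1}U_2^{\star\top}\mathbf c_1,\qquad
v=V_1^\star(V_1^{\star\top}V_1^\star)^{-1}V_2^{\star\top}\mathbf c_2 .
$$

Direct substitution gives

$$
\mathbb Ey^b=M_a^\star v,\qquad \mathbb Ey^c=M_a^{\star\top}u,\qquad \theta^\star=u^\top M_a^\star v. \tag{1}
$$

Let $Z=u^\top e^b+v^\top e^c$ and $\gamma^\star=\operatorname{var}Z\asymp\sigma^2(\|u\|^2+\|v\|^2)$. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, the interval of [XYW24] has first-order endpoints $\theta^\star+Z\pm z_\alpha\sqrt{\gamma^\star}$. This width is optimal for homoskedastic Gaussian noise [YW24].

### 2.2 The known coverage guarantee

For an entry $(i,t)$, the main theorem of [XYW24] gives coverage

$$
1-\alpha+O\big(\delta+(N+T)^{-10}\big) \tag{2}
$$

under (A1)–(A3) and

$$
n\ge\frac{\mu r\ell^2}{\delta^2},\qquad
\rho\le\frac{\delta}{\sqrt\mu\,r\ell^2},\qquad
\rho\le\frac{\delta\max\{\|U^\star_{i,\cdot}\|\sqrt{N/r},\ \|V^\star_{t,\cdot}\|\sqrt{T/r}\}}{r\ell^{3/2}+\sqrt r\,\ell^2}. \tag{3}
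$$

We have listed the hypotheses as their proof uses them. Their statement has $\ell$ in the first inequality, but the proof of their variance lemma invokes $\ell^2$. Their proof also treats the ratio of the largest to the smallest variance as a constant.

We call a sequence of entrywise problems *pervasive* if (A1)–(A3) hold with $N\asymp T\asymp n$, $r,\mu,\sigma\asymp1$, $\lambda_r^\star\asymp n$ and $\gamma^\star\asymp1/n$. Then $\rho\asymp n^{-1/2}$, and the error in (2) is $n^{-1/2}$ up to logarithms.

## 3 Inferential routines for counterfactual means

Our routines take an integer $m$ and a small number $\epsilon>0$. They reduce the panel to $m$ independent scores with mean exactly zero at $\theta^\star$, and then convert the scores into a pivot.

### 3.1 Reduction to independent scores

Complements below are taken in $[N_1]$ or $[T_1]$, and $A^\dagger=(A^\top A)^{-1}A^\top$.

**Algorithm 1 (`GroupScores`).**

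1. Put each row of $Y_a$ in $I_0$, and each column in $J_0$, independently with probability $\epsilon$. Compute the rank-$r$ truncated SVD $P\widehat\Lambda Q^\top$ of $Y_{I_0,J_0}$. Set $A=Y_{I_0^c,J_0}Q$ and $B=Y_{I_0,J_0^c}^\top P$.
2. Draw $m$ independent uniform partitions of $I_0^c$ into sets $I_1,\dots,I_m$ whose sizes differ by at most one. Keep one that minimizes $\max_j\|mO_{I_j}^\top O_{I_j}-\mathrm I\|$, where $O=A(A^\top A)^{-1/2}$. Use $B$ in the same way to partition $J_0^c$ into $J_1,\dots,J_m$.
3. With $A_j=A_{I_j,\cdot}$ and $B_j=B_{J_j,\cdot}$, return the functions
$$
D_j(\theta)=-\det\widehat\Lambda\cdot\det\begin{bmatrix}A_j^\dagger Y_{I_j,J_j}B_j^{\dagger\top}&A_j^\dagger y^b_{I_j}\\ (B_j^\dagger y^c_{J_j})^\top&\theta\end{bmatrix},\qquad j\in[m]. \tag{4}
$$

Each $D_j$ is affine in $\theta$, and we denote its slope by $-w_j$. Vanishing minors and related polynomials have been used for entrywise completion before [KT13]. Inverting an affine estimating function is Fieller's method [Fie54], and inference from independent groups appears in [IM10].

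### 3.2 Confidence sets from the scores

Let $k(x)=e^{-|x|/\sqrt\epsilon}/(2\sqrt\epsilon)$, $F=\Phi*k$ and $q=F^{-1}(1-\alpha/2)$. For a vector $x$, define

$$
\Psi(z;x)=\prod_j(1-x_j\partial_z)F(z)=\sum_{p\ge0}(-1)^p\mathsf e_p(x)F^{(p)}(z), \tag{5}
$$

where $\mathsf e_p$ is the $p$th elementary symmetric polynomial. Draw $\Upsilon$ uniformly from $(0,1)$, independently of everything else.

**Algorithm 2 (`CalibConf`).**

1. Put each $j\in[m]$ in a set $\mathcal H$ independently with probability $\epsilon$, and let $\mathcal M=[m]\setminus\mathcal H$. Solve $\sum_{\mathcal H}D_j(\tilde\theta)=0$, and set $\widehat V=\epsilon^{-1}\sum_{\mathcal H}D_j(\tilde\theta)^2$.
2. Set $X(\theta)=(D_j(\theta)/\widehat V^{1/2})_{j\in\mathcal M}$. Solve $\sum_{\mathcal M}D_j(\bar\theta)=0$, and set $\Theta=[\bar\theta\pm(\epsilon^3\widehat V/m)^{1/2}]$.
3. Return the convex hull $\mathsf{CI}$ of $\{\theta\in\Theta:\Psi(-q;X(\theta))\le\Upsilon\le\Psi(q;X(\theta))\}$. Return $\mathbb R$ if any quantity is undefined.

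The endpoints are ends of $\Theta$ or roots of polynomials of degree at most $m$. When the target is an entry and the outcomes lie in $[-1,1]$, a stopped version is exact.

**Algorithm 3 (`ExactConf`).**

1. Run step 1 of Algorithm 2, and compute
$$
\bar D=2\det\widehat\Lambda\cdot\max_j\big[\det(A_j^\top A_j/|I_j|)\det(B_j^\top B_j/|J_j|)\big]^{-1/2}.
$$
2. For $j\in\mathcal M$, set $X_j(\theta)=D_j(\theta)/\max\{\widehat V^{1/2},\bar D/\epsilon^3\}$. If any quantity so far is undefined, set every $X_j$ to zero.
3. Set $\widetilde X_j(\theta)=X_j(\theta)\,\mathbf 1\{\sum_{l\in\mathcal M,\,l<j}X_l(\theta)^2\le1-2\epsilon/3\}$, and return
$$
\mathsf{CS}=\{\theta\in[-1,1]:\Psi(-q;\widetilde X(\theta))\le\Upsilon\le\Psi(q;\widetilde X(\theta))\}.
$$

In Fourier terms, (5) uses the product from McLeish's proof of the martingale central limit theorem [McL74]. It is related to hedging proofs of that theorem [SV01], to Gaussian-efficient betting [MR26], and to tests built from symmetric polynomials [Min+26]. Randomizing to reach an exact level is classical [Ste50].

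### 3.3 Coverage guarantees

**Theorem 1** (Informal; see Theorems 2–4 and Corollary 1).

*(a) For independent outcomes in $[-1,1]$ with any mean matrix of rank at most $r$,*
$$\mathbb P(M^\star_{i,t}\in\mathsf{CS})=1-\alpha .$$
*In pervasive problems, $\mathsf{CS}$ agrees to first order with the interval of [XYW24].*

*(b) Under (A1)–(A3) and (3), the term $\delta$ can be deleted from (2):*
$$\mathbb P(M^\star_{i,t}\in\mathsf{CI})=1-\alpha+O\big((N+T)^{-10}\big).$$
*The width is at most $(1+O(\delta^{2/5}))\,2z_\alpha\sqrt{\gamma^\star}$ with high probability.*

*(c) For bounded $r,\mu$ and entries of typical leverage, the same first-order width is compatible with coverage error $O(e^{-\xi})$ whenever $\ell\le\xi=o(\min\{n/\ell,1/\rho\})$.*

*(d) However strong the signal, the interval of [XYW24] can undercover by $c/\sqrt n$, and every interval of width $O(n^{-1/2})$ has worst-case coverage error at least $e^{-Cn}$ under sub-Gaussian noise.*

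**Some proof intuition.** The determinant (4) is affine in each observation. Its mean is therefore its noiseless value, which vanishes at $\theta^\star$. The function (5) is in turn affine in each score, so its mean at $\theta^\star$ is $F(z)$, whatever the laws of the scores. The main step is to show that $\Psi(\cdot\,;x)$ is a distribution function whenever the coordinates of $x$ are small and $\|x\|_2^2\le1-\epsilon/2$. The exponential tails of $k$ make this true on the whole line. The $\Upsilon$-quantile of $\Psi$ is then a pivot with law $F$, and it is close to the usual studentized sum.

## 4 Discussion

The Berry–Esseen term in the coverage of counterfactual intervals can be removed at no first-order cost in width. The costs are randomization, whose effect on the endpoints is asymptotically negligible, and a second-order width term of $\delta^{2/5}$ in place of $\delta$. We have not optimized constants or studied numerical performance.

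Two questions remain. For pervasive factors and unbounded noise, our bounds place the optimal error between $e^{-Cn}$ and $\exp(-n^{1/2-o(1)})$, and we close this gap only when $\rho\lesssim1/n$. Also, although $\mathsf{CS}$ is always exact, our bound on its width needs a stronger signal than (3). In poorly identified problems it may be large, empty or disconnected. Its convex hull always has coverage at least $1-\alpha$.

## References

- [ADSS26] A. Agarwal, M. Dahleh, D. Shah, D. Shen. Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
- [Ath+21] S. Athey, M. Bayati, N. Doudchenko, G. Imbens, K. Khosravi. Matrix completion methods for causal panel data models. *JASA*, 2021.
- [BBK26] A. Bordino, T. Berrett, O. Klopp. Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.
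- [BCD02] L. Brown, T. Cai, A. DasGupta. Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.*, 2002.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BN21] J. Bai, S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*, 2021.
- [CWZ21] V. Chernozhukov, K. Wüthrich, Y. Zhu. An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA*, 2021.
- [CY23] J. Choi, M. Yuan. Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.
- [Fie54] E. Fieller. Some problems in interval estimation. *JRSS B*, 1954.
- [Hoe77] W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.*, 1977.
- [IM10] R. Ibragimov, U. Müller. t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.*, 2010.
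- [KT13] F. Király, L. Theran. Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
- [LX26] Z. Liu, Y. Xu. Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.
- [McL74] D. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 1974.
- [Min+26] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.
- [MR26] D. Martinez-Taboada, A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- [RW00] J. Romano, M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
- [Ste50] W. Stevens. Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*, 1950.
- [SV01] G. Shafer, V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.
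- [Tro11] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [XYW24] E. Xia, Y. Yan, M. Wainwright. Inference under staggered adoption: case study of the Affordable Care Act. arXiv:2412.09482.
- [XZ24] F. Xie, Y. Zhang. Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
- [YW24] Y. Yan, M. Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

## Appendix A: Coverage guarantees

### A.1 Precise statements

Given $\xi\ge\ell$, define

$$
\omega=\sqrt{\frac{\mu rm\ell}{n}},\qquad
\eta=r\rho\Big(\frac1{\sqrt\epsilon}+m\sqrt{\frac{r+\xi}{\bar n}}\Big),\qquad
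\vartheta=\min\Big\{1,\ \sigma\rho\sqrt{\frac{mr}{\bar n\gamma^\star}}\Big\},
$$

with $\vartheta=1$ if $\gamma^\star=0$. Put

$$
\chi=\epsilon+\omega+\eta,\qquad
\Delta=\chi\sqrt{\gamma^\star}+\sigma\sqrt m\big(\|u\|\|v\|+\rho\sqrt{r/\bar n}\big).
$$

**Theorem 2.** *Assume (A1)–(A3). There are constants $c_0,C_0>0$ such that, if*

$$
\chi\le c_0\qquad\text{and}\qquad m\epsilon^3\ge C_0\,\xi(1+\vartheta^2\xi), \tag{6}
$$

*then the following hold.*

*(a) $|\mathbb P(\theta^\star\in\mathsf{CI})-(1-\alpha)|\le Ce^{-\xi}$ for every $\alpha\in(0,1)$.*

*(b) With probability at least $1-Ce^{-\xi}$, the width of $\mathsf{CI}$ is at most $2z_\alpha\sqrt{\gamma^\star}+C_\alpha\Delta$.*

*(c) For fixed $\alpha$, along any sequence with $\Delta/\sqrt{\gamma^\star}\to0$, the endpoints are $\theta^\star+Z\pm z_\alpha\sqrt{\gamma^\star}+o_{\mathbb P}(\sqrt{\gamma^\star})$.*

**Theorem 3.** *Suppose that the observed outcomes are independent and lie in $[-1,1]$, that $\operatorname{rank}M^\star\le r$, and that $\theta^\star=M^\star_{i,t}\in[-1,1]$. Let $\epsilon\le c_*^{2/3}$, where $c_*$ is the universal constant of Lemma 2.*

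*(a) With no further assumption, $\mathbb P(\theta^\star\in\mathsf{CS})=1-\alpha$.*

*(b) Along a sequence as in Theorem 2(c) with $(32\kappa\sqrt{NT}/\lambda_r^\star)^r\le\epsilon^3m\sqrt{\gamma^\star}$, we have $\mathsf{CS}=\mathsf{CI}\cap[-1,1]$ with probability tending to one.*

**Corollary 1.** *Assume (A1)–(A3). Suitable choices of $(m,\epsilon)$ give the following.*

*(i) Under (3) with $\delta\le c$, the coverage error of $\mathsf{CI}$ is $O((N+T)^{-10})$. Its width is at most $(1+C_\alpha\delta^{2/5})2z_\alpha\sqrt{\gamma^\star}$ with probability $1-O((N+T)^{-10})$.*

*(ii) If $n\ge C\mu r\ell^3$ and $r\rho\ell\le c$, the same coverage bound holds for every bilinear form, with no leverage condition.*

*(iii) For entries with $\gamma^\star\gtrsim\sigma^2/\bar n$, bounded $r,\mu$, and $\ell\le\xi=o(\min\{n/\ell,1/\rho\})$, all conclusions of Theorem 2 hold.*

*(iv) Theorem 3(b) applies to pervasive problems with outcomes in $[-1,1]$.*

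### A.2 Proof of Theorem 2

The proof uses four lemmas, which are proved in Section A.5. Let $\mathcal F$ be generated by $I_0,J_0$, the candidate partitions, and the entries of $Y_a$ in rows $I_0$ or columns $J_0$. Let $\mathcal G$ be generated by $\mathcal F$, $\mathcal H$ and $(D_j)_{j\in\mathcal H}$. Write $D_j^\star=D_j(\theta^\star)$.

**Lemma 1.** *Let $\operatorname{rank}M^\star\le r$. Given $\mathcal F$, whenever the functions $D_1,\dots,D_m$ are defined, they are independent and each $D_j^\star$ has mean zero.*

The second lemma is deterministic.

**Lemma 2.** *There is a universal $c_*\in(0,1/48]$ with the following property. If $\epsilon\le1$, $\|x\|_\infty\le c_*\epsilon^{3/2}$ and $\|x\|_2^2\le1-\epsilon/2$, then $\Psi(\cdot\,;x)$ is a distribution function. Its density $\psi(\cdot\,;x)$ is positive and satisfies $|\psi'|\le C\psi/\sqrt\epsilon$. Its mean is $\sum_jx_j$ and its variance is $1-\|x\|_2^2+2\epsilon$.*

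For $0\le j\le m$, let $Z_j=u_{I_j}^\top e^b_{I_j}+v_{J_j}^\top e^c_{J_j}$, so that $Z=\sum_{j=0}^mZ_j$. In the next two lemmas, probabilities and $L^p$ norms are conditional on $\mathcal F$, except for the probability of $\mathcal E_0$. Put $s_j=\|D_j^\star\|_{L^2}$ and $s^2=m^{-1}\sum_{j=1}^ms_j^2$.

**Lemma 3.** *Under the conditions of Theorem 2, there is an event $\mathcal E_0\in\mathcal F$ of probability at least $1-Ce^{-2\xi}$ on which the scores are defined, $s>0$, and for all $j\in[m]$:*

*(i) $\|D_j^\star\|_{L^p}\le Cs(\sqrt p+\vartheta p)$ for $2\le p\le8\xi$;*

*(ii) $\mathbb P(|w_j-1|>C\eta)\le2e^{-3\xi}$;*

*(iii) $\|D_j^\star-mZ_j\|_{L^2}\le C\sqrt m\,\Delta$ and $\operatorname{var}Z_0\le C\epsilon\gamma^\star$;*

*(iv) $\bar D\le4(4\kappa\sqrt{NT}/\lambda_r^\star)^r$.*

**Lemma 4.** *On $\mathcal E_0$, the following event $\mathcal E$ has probability at least $1-Ce^{-2\xi}$:*

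*(i) $\max_j|w_j-1|\le C\eta$, $|\mathcal H|\le2\epsilon m$, $|\widehat V/(ms^2)-1|\le\epsilon$ and $\sum_{\mathcal M}s_j^2\le\widehat V$;*

*(ii) $\theta^\star$ lies in the middle half of $\Theta$;*

*(iii) every $\theta\in\Theta$ satisfies $\|X(\theta)\|_\infty\le c_*\epsilon^{3/2}$ and $\big|\|X(\theta)\|_2^2-(1-\epsilon)\big|\le\epsilon/4$.*

Condition on $\mathcal F$, and assume $\mathcal E_0$.

**A monotone pivot.** On $\mathcal E$, Lemma 2 lets us define $\mathcal T(\theta)$ for $\theta\in\Theta$ by $\Psi(\mathcal T(\theta);X(\theta))=\Upsilon$. Algorithm 2 accepts $\theta$ exactly when $|\mathcal T(\theta)|\le q$.

Let $x^{(j)}$ be $x$ with coordinate $j$ set to zero. By (5), and by Lemma 2 applied to $x^{(j)}$,

$$
\partial_{x_j}\Psi(z;x)=-\psi(z;x^{(j)}),\qquad
\psi(z;x)=\psi(z;x^{(j)})-x_j\psi'(z;x^{(j)})=(1+O(\epsilon))\,\psi(z;x^{(j)}).
$$

Implicit differentiation gives $\mathcal T'(\theta)=-(1+O(\epsilon))\widehat V^{-1/2}\sum_{\mathcal M}w_j<0$. Thus the accepted set is already an interval.

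Lemma 3(iii) and Minkowski's inequality give $|s/\sqrt m-\sqrt{\gamma^\star}|\le C\Delta$. With Lemma 4(i), it follows that uniformly on $\Theta$,

$$
-1/\mathcal T'(\theta)=(1+O(\chi))\,s/\sqrt m=\sqrt{\gamma^\star}+O(\Delta). \tag{7}
$$

**Part (a).** Let $\mathcal A\in\mathcal G$ be the event that $\widehat V$ is defined, positive and at least $\sum_{\mathcal M}s_j^2$. It contains $\mathcal E$. Given $\mathcal G$, on $\mathcal A$, the coordinates of $X^\star=X(\theta^\star)$ are independent and centered, with total variance at most one. The variables $\mathsf e_p(X^\star)$ are therefore orthogonal, with second moments at most $1/p!$. Hence

$$
\mathbb E[\Psi(z;X^\star)\mid\mathcal G]=F(z),\qquad
\mathbb E[\Psi(z;X^\star)^2\mid\mathcal G]\le\sum_{p\ge0}\frac{F^{(p)}(z)^2}{p!}\le1. \tag{8}
$$

For the last step, Parseval's identity for the Hermite expansion of $\mathbf 1_{(-\infty,z]}$ reads $\sum_p\Phi^{(p)}(z)^2/p!=\Phi(z)$. Jensen's inequality transfers the bound to $F=\Phi*k$.

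Put $\Pi=\Psi(q;X^\star)-\Psi(-q;X^\star)$. Integrating over $\Upsilon$ gives

$$
\mathbb P(\theta^\star\in\mathsf{CI},\ \mathcal E)=\mathbb E[\Pi\mathbf 1_{\mathcal E}]=(1-\alpha)\mathbb P(\mathcal A)-\mathbb E[\Pi\mathbf 1_{\mathcal A\setminus\mathcal E}].
$$

By (8) and Cauchy–Schwarz, the last term has absolute value at most $2\mathbb P(\mathcal E^c)^{1/2}\le Ce^{-\xi}$. Adding the probabilities of $\mathcal E^c$ and $\mathcal E_0^c$ proves (a).

**Part (b).** The density $k$ has mean zero and variance $2\epsilon$. Thus $\|F-\Phi\|_\infty\le C\epsilon$ and $|q-z_\alpha|\le C_\alpha\epsilon$. By (7), the width on $\mathcal E$ is at most $2q(\sqrt{\gamma^\star}+C\Delta)$, which proves (b).

**Part (c).** Here $\epsilon\to0$, which by (6) forces $m$, $n$ and $\xi$ to diverge. The mean and variance in Lemma 2 give $\mathcal T(\theta^\star)=\sum_{\mathcal M}X_j^\star+O_{\mathbb P}(\sqrt\epsilon)$. Independence and Lemma 3(iii) give

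$$
\mathbb E\Big(\frac1m\sum_{\mathcal M}D_j^\star-Z\Big)^2\le C\big(\Delta^2+\epsilon\gamma^\star+\epsilon s^2/m\big)=o(\gamma^\star).
$$

Since $\widehat V=(1+o(1))m^2\gamma^\star$ on $\mathcal E$, we obtain $\mathcal T(\theta^\star)=Z/\sqrt{\gamma^\star}+o_{\mathbb P}(1)$. The window $\Theta$ extends at least $c\sqrt{m\epsilon^3\gamma^\star}$ on each side of $\theta^\star$, and $m\epsilon^3\to\infty$. Solving $\mathcal T(\theta)=\pm q$ by means of (7) proves (c). ∎

### A.3 Proof of Theorem 3

**Part (a).** We first check that $|D_j(\theta)|\le\bar D$ for $|\theta|\le1$. Write

$$A_j^\dagger=(A_j^\top A_j/|I_j|)^{-1/2}\,\widetilde O^\top/\sqrt{|I_j|},$$

where $\widetilde O$ has orthonormal columns, and treat $B_j^\dagger$ likewise. After the two square factors are taken out of the determinant (4), each of its four blocks has Frobenius norm at most one. By the AM–GM inequality for squared singular values, the remaining determinant has absolute value at most $(4/(r+1))^{(r+1)/2}\le2$.

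Consequently, for every realization and every $|\theta|\le1$,

$$
\|X(\theta)\|_\infty\le\epsilon^3\le c_*\epsilon^{3/2},\qquad
\|\widetilde X(\theta)\|_2^2\le1-\tfrac23\epsilon+\epsilon^6\le1-\tfrac12\epsilon .
$$

Thus $\Psi(\cdot\,;\widetilde X(\theta))$ is always a distribution function.

Let $\widetilde X^{[j]}$ keep the coordinates of $\widetilde X(\theta^\star)$ up to index $j$ and set the others to zero. For $j\in\mathcal M$,

$$
\Psi(z;\widetilde X^{[j]})=\Psi(z;\widetilde X^{[j-1]})-\widetilde X_j(\theta^\star)\,\psi(z;\widetilde X^{[j-1]}).
$$

The normalization and the default rule in step 2 are $\mathcal G$-measurable. The indicator in step 3 depends only on earlier coordinates. By Lemma 1, this sequence is therefore a bounded martingale given $\mathcal G$, and it starts at $F(z)$. The coverage probability is $F(q)-F(-q)=1-\alpha$.

**Part (b).** Work on $\mathcal E_0\cap\mathcal E$, far enough along the sequence. Lemma 3(iv) gives $\bar D/\epsilon^3\le m\sqrt{\gamma^\star}/2\le\widehat V^{1/2}$, so both algorithms use the same $X$. By Lemma 4(iii), $\widetilde X=X$ on $\Theta$. It remains to show that every $\theta\in[-1,1]\setminus\Theta$ is rejected.

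Let $\mathcal K$ be the initial segment of $\mathcal M$ retained at $\theta$, and put $d=(X_j(\theta)-X_j^\star)_{j\in\mathcal K}$. Its coordinates have one sign, because all $w_j$ are positive. There are two cases.

- If $\mathcal K=\mathcal M$, Lemma 4(i) and (ii) give $\|d\|_1\ge c\sqrt{m\epsilon^3}$.
- Otherwise $\sum_{\mathcal K}X_j(\theta)^2>1-2\epsilon/3$, whereas $\|X^\star\|_2^2\le1-3\epsilon/4$. Hence $\|d\|_2\ge c\epsilon$. Since $\|d\|_\infty\le2\epsilon^3$, we get $\|d\|_1\ge\|d\|_2^2/\|d\|_\infty\ge c/\epsilon$.

By Kolmogorov's inequality on $\mathcal A$, the largest absolute partial sum of $X^\star$ is $O_{\mathbb P}(1)$. So $|\sum_j\widetilde X_j(\theta)|$ diverges in probability, uniformly over these $\theta$. By Lemma 2 and Chebyshev's inequality, the $\Upsilon$-quantile of $\Psi(\cdot\,;\widetilde X(\theta))$ lies within $(2/\min\{\Upsilon,1-\Upsilon\})^{1/2}$ of that sum. With probability tending to one, it is outside $[-q,q]$ for all such $\theta$. ∎

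### A.4 Proof of Corollary 1

For an entry, $\|u\|^2\le\kappa\mu r/n$, so $\sigma\sqrt m\|u\|\|v\|\le C\omega\sqrt{\gamma^\star}$. Also, when $\xi=10\ell$, $m\epsilon\ge1$ and $\omega\le1$, we have $\eta\le Cr\rho\sqrt m$.

(i) Take $\xi=10\ell$, $\epsilon=\delta^{2/5}$ and $m=\lceil2C_0\xi/\epsilon^3\rceil$, so that $\delta\sqrt m\le C\epsilon\sqrt\ell$. The first two conditions in (3) give $\omega+\eta\le C\epsilon$. By (A1), $N\|U^\star_{i,\cdot}\|^2\le\kappa\bar n\|u\|^2$, and similarly for $v$. The third condition therefore gives

$$
\sigma\rho\sqrt{mr/\bar n}\le C\delta\sqrt m\,\ell^{-2}\sqrt{\gamma^\star}\le C\epsilon\,\ell^{-3/2}\sqrt{\gamma^\star}.
$$

For small $\delta$ it follows that $\vartheta^2\xi\le1$, that (6) holds, and that $\Delta\le C\epsilon\sqrt{\gamma^\star}$.

(ii) Take $\xi=10\ell$, $\epsilon=c_0/3$ and $m=\lceil2C_0\xi^2/\epsilon^3\rceil$. Then $\omega^2\le C\mu r\ell^3/n$ and $\eta\le Cr\rho\ell$. Since $\vartheta\le1$, condition (6) holds.

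(iii) Take $\epsilon=(\xi/\min\{n/\ell,1/\rho\})^{1/5}\to0$ and $m=\lceil\xi/\epsilon^4\rceil\le2\epsilon\min\{n/\ell,1/\rho\}$. Then $\omega^2\lesssim\epsilon$ and $\eta\lesssim\rho m\lesssim\epsilon$. Moreover $\vartheta^2\xi\lesssim(\rho m)^2\to0$ and $m\epsilon^3/\xi\to\infty$. Thus (6) holds eventually and $\Delta=o(\sqrt{\gamma^\star})$.

(iv) Take $\xi=10\ell$, $m=\lceil n^{3/4}\rceil$ and $\epsilon=n^{-1/20}$. Then $\omega,\eta,\vartheta=O(n^{-1/8}\sqrt\ell)$, $m\epsilon^3\asymp n^{3/5}$ and $\epsilon^3m\sqrt{\gamma^\star}\asymp n^{1/10}$. ∎

### A.5 Proofs of the technical lemmas

We use three standard inequalities.

- **Sub-Gaussian matrices.** Let $E$ have independent centered entries of $\psi_2$-norm at most $C\sigma$, and let $L,R$ be fixed. With probability at least $1-2e^{-t^2}$,
$$\|LER\|\le C\sigma\|L\|\|R\|\big(\sqrt{\operatorname{rank}L+\operatorname{rank}R}+t\big). \tag{9}$$
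This is the net argument of [Ver18, Theorem 4.4.5], run on the row space of $L$ and the column space of $R$.

- **Matrix Chernoff** [Tro11, Tro12]. Let $S$ be a sum of positive semidefinite $r\times r$ matrices of norm at most $b$, either independent or sampled without replacement. Let $a_-,a_+$ be the extreme eigenvalues of $\mathbb ES$. For $t\in(0,1)$, the spectrum of $S$ lies in $[(1-t)a_-,(1+t)a_+]$ except with probability $2re^{-t^2a_-/(3b)}$.

- **Bernstein** [BLM13, Theorem 2.10]. Suppose independent variables satisfy $\sum_j\mathbb E|W_j|^p\le\frac12p!\,ab^{p-2}$ for all integers $p\ge2$. Then their sum is within $\sqrt{2at}+bt$ of its mean except with probability $2e^{-t}$.

#### A.5.1 Proof of Lemma 1

Different scores use disjoint sets of observations, none of which enters $\mathcal F$. At $\theta^\star$, the matrix in (4) is

$$
\begin{bmatrix}A_j^\dagger&0\\0&1\end{bmatrix}
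\begin{bmatrix}Y_{I_j,J_j}&y^b_{I_j}\\ (y^c_{J_j})^\top&\theta^\star\end{bmatrix}
\begin{bmatrix}B_j^\dagger&0\\0&1\end{bmatrix}^\top .
$$

The middle factor has independent entries. Changing one of them changes the product by a multiple of a fixed matrix of rank at most one, so the determinant is affine in that entry. Its expectation is therefore obtained by replacing the middle factor by its mean. That mean arises from $M^\star$ by left and right multiplication, so it has rank at most $r$. The $(r+1)\times(r+1)$ determinant vanishes. ∎

#### A.5.2 Proof of Lemma 2

Let $H(w)=(1+w)e^{-w+w^2/2}$. For $w=a+\mathrm ib$ with $|a|\le1/2$, we claim that

$$
|H(w)-1|\le|w|^3,\qquad |H(w)|\le e^{3|a||w|^2}. \tag{10}
$$

The first bound follows by integrating $H'(w)=w^2e^{-w+w^2/2}$ along $[0,w]$, where the exponential has modulus at most $e^{5/8}<3$. For the second, write

$$|H(w)|=H(a)\big(1+b^2/(1+a)^2\big)^{1/2}e^{-b^2/2},$$

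and use $H(a)\le e^{a^3/3}$ and $(1+a)^{-2}-1\le6|a|$.

Put $\tau=\sqrt\epsilon$ and $S=\sum_jx_j$, and let $\varphi_a$ be the centered Gaussian density of variance $a$. Define

$$
g(z)=\Big[\prod_j(1-x_j\partial)\varphi_{\epsilon/2+\|x\|_2^2}\Big](z+S).
$$

Integration by parts gives $\int e^{\zeta z}g(z)\,dz=e^{\epsilon\zeta^2/4}\prod_jH(\zeta x_j)$ for all $\zeta\in\mathbb C$.

Take $\zeta=\pm2/\tau+\mathrm iy$. Then $|\operatorname{Re}(\zeta x_j)|\le1/2$ and $\sum_j|x_j|^3\le c_*\tau^3$. Telescoping the product and using (10) gives

$$
\Big|e^{\epsilon\zeta^2/4}\Big(\prod_jH(\zeta x_j)-1\Big)\Big|\le c_*|\tau\zeta|^3\exp\big(6c_*|\tau\zeta|^2+1-\tau^2y^2/4\big).
$$

Since $|\tau\zeta|^2=4+\tau^2y^2$ and $6c_*\le1/8$, the integral of the right side over $y$ is at most $Cc_*/\tau$. Fourier inversion, applied with both signs, yields

$$
|g(z)-\varphi_{\epsilon/2}(z)|\le Cc_*\tau^{-1}e^{-2|z|/\tau}\qquad\text{for all }z.
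$$

Now $e^{-|z|/\tau}\le k(y-z)/k(y)\le e^{|z|/\tau}$. Hence $ck\le\varphi_{\epsilon/2}*k\le Ck$ and $|g-\varphi_{\epsilon/2}|*k\le Cc_*k$, with universal constants. For small enough $c_*$, it follows that

$$c'k\le g*k\le|g|*k\le C'k .$$

As $|k'|=k/\tau$ almost everywhere, we also have $|(g*k)'|\le C(g*k)/\tau$.

The function $\psi(\cdot+S;x)$ is the convolution of $g*k$ with a Gaussian law of variance $1-\epsilon/2-\|x\|_2^2\ge0$. It inherits positivity and the derivative bound. Finally, $\Psi(-\infty;x)=0$, and near zero the Laplace transform of $\psi$ is $\prod_j(1+\zeta x_j)\,e^{\zeta^2/2}/(1-\epsilon\zeta^2)$. This gives total mass one and the stated mean and variance. ∎

#### A.5.3 Proof of Lemma 3

Let $M_a^\star=U\Lambda V^\top$ be the compact SVD, with smallest singular value $\lambda$. By (A1) and (A2), the rows of $U$ and $V$ have squared norm at most $\kappa\mu r/n$, and

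$$
\lambda\ge\kappa^{-1}\lambda_r^\star\sqrt{N_1T_1/(NT)},\qquad\text{so that}\qquad \sigma\sqrt{\bar n}/\lambda\le\kappa\rho. \tag{11}
$$

Write $U_j=U_{I_j,\cdot}$ and $V_j=V_{J_j,\cdot}$. By (6), $\epsilon n/(\mu r)\ge\epsilon m\ge C_0\xi$ and $r,m\le n\le e^\xi$. Each event used in Steps 1 and 2 fails with probability at most $Ce^{-2\xi}$, and $\mathcal E_0$ is their intersection. Statements about rows have the same proofs for columns.

**Step 1: the pilot block.** Chernoff bounds give $|I_0|\le2\epsilon N_1$ and $\frac\epsilon2\mathrm I\preceq U_0^\top U_0\preceq2\epsilon\mathrm I$. The $r$th singular value of $U_0\Lambda V_0^\top$ is then at least $\epsilon\lambda/2$. By (9) and (11),

$$\|E_{I_0,J_0}\|\le C\sigma\sqrt{\epsilon\bar n}\le C\epsilon\lambda\eta/r .$$

Put $G_1=\Lambda V_0^\top Q$, $G_2=\Lambda U_0^\top P$ and $\bar\Lambda=P^\top U_0G_1=G_2^\top\Lambda^{-1}G_1$. We have $\|\widehat\Lambda-\bar\Lambda\|\le\|E_{I_0,J_0}\|$, so Weyl's inequality gives $\|\bar\Lambda^{-1}\|\le4/(\epsilon\lambda)$. Using $G_1^{-1}=\bar\Lambda^{-1}P^\top U_0$, we obtain

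$$
\det\widehat\Lambda/\det\bar\Lambda=1+O(\eta),\qquad \|G_1^{-1}\|,\ \|G_2^{-1}\|\le C/(\sqrt\epsilon\,\lambda). \tag{12}
$$

**Step 2: the partition.** We have $A=\widetilde UG_1$, where $\widetilde U=U_{I_0^c}+\Xi$ and $\Xi=E_{I_0^c,J_0}QG_1^{-1}$. Define $\widetilde V$ by $B=\widetilde VG_2$. Condition on the pilot block and the candidate partitions, and apply (9) with $t^2=4\xi$ to each of the $m^2$ candidate groups $I$. Since $|I|\le2N_1/m$ and $\epsilon m\ge1$,

$$
\sqrt m\,\|\Xi_I\|\le\frac{C\sigma}{\sqrt\epsilon\,\lambda}\sqrt{\bar n+m(r+\xi)}\le C\eta/r. \tag{13}
$$

Summing squares over one partition gives $\|\Xi\|\le C\eta$. Hence $\widetilde U^\top\widetilde U=\mathrm I+O(\chi)$.

Up to a right orthogonal factor, the matrix $O$ in Algorithm 1 is $\widetilde U(\widetilde U^\top\widetilde U)^{-1/2}$. By (13), the singular values of $\sqrt m\,O_I$ are therefore $1+O(\chi)$ if and only if those of $\sqrt m\,U_I$ are, with a change of constant.

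A uniformly drawn group satisfies $\mathbb E[mU_I^\top U_I]=(1+O(m/n))(\mathrm I-U_0^\top U_0)$. Apply matrix Chernoff with $b=\kappa\omega^2/\ell$ and $t=C\omega$, and take a union bound over the $m$ groups. With probability at least $1/2$, all groups of a given candidate have $mU_I^\top U_I=\mathrm I+O(\chi)$. Some candidate has this property except with probability $2^{-m}\le e^{-2\xi}$. By the equivalence above, so does the selected one.

**Step 3: normal form of the scores.** Define

$$L_j=(\widetilde U_j^\top U_j)^{-1}\widetilde U_j^\top,\qquad R_j=(\widetilde V_j^\top V_j)^{-1}\widetilde V_j^\top .$$

Then $L_jU_j=R_jV_j=\mathrm I$, and Step 2 gives

$$
\|L_j-mU_j^\top\|+\|R_j-mV_j^\top\|\le C\chi\sqrt m. \tag{14}
$$

In particular, all singular values of $L_j$ and $R_j$ are of order $\sqrt m$.

We have $A_j^\dagger=G_1^{-1}(\widetilde U_j^\dagger U_j)L_j$, and $\widetilde U_j^\dagger U_j=\mathrm I-\widetilde U_j^\dagger\Xi_{I_j}$ has determinant $1+O(\eta)$ by (13). Fix $j$, and put

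$$W=L_jE_{I_j,J_j}R_j^\top,\quad f=L_je^b_{I_j},\quad g=R_je^c_{J_j},\quad \bar u=U^\top u,\quad \bar v=V^\top v .$$

Note that $u=U\bar u$ and $v=V\bar v$. By (1) and (12), there is an $\mathcal F$-measurable scalar $a_j=1+O(\eta)$ such that

$$
D_j(\theta)=-\frac{a_j}{\det\Lambda}\det\begin{bmatrix}\Lambda+W&\Lambda\bar v+f\\(\Lambda\bar u+g)^\top&\theta\end{bmatrix},\qquad \theta^\star=\bar u^\top\Lambda\bar v.
$$

Subtract the first block column times $\bar v$ from the last column. Then subtract $\bar u^\top$ times the first block row from the last row. Expanding gives

$$
w_j=a_jd,\qquad D_j^\star/a_j=d\,\mathcal L+(g-W^\top\bar u)^\top\Gamma(f-W\bar v), \tag{15}
$$

where

$$d=\det(\mathrm I+\Lambda^{-1}W),\qquad \Gamma=\operatorname{adj}(\mathrm I+\Lambda^{-1}W)\Lambda^{-1},\qquad \mathcal L=\bar u^\top f+g^\top\bar v-\bar u^\top W\bar v .$$

**Step 4: moments.** Let $h=r\|W\|/\lambda$ and $b=2he^h$. For $\|S\|\le h/r$ we have $|\det(\mathrm I+S)-1|\le e^h-1$ and $\|\operatorname{adj}(\mathrm I+S)\|\le e^h$. We also have the identity $\operatorname{adj}(\mathrm I+S)=\det(\mathrm I+S)\mathrm I-\operatorname{adj}(\mathrm I+S)S$. Therefore

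$$
|d-1|\le b,\qquad \|\Gamma-\Lambda^{-1}\|_F\le b\|\Lambda^{-1}\|_F,\qquad \|W\|\|\Gamma\|\le b/r. \tag{16}
$$

By (9) and (11), $\mathbb P\big(h>C\eta(1+t/\sqrt\xi)\big)\le2e^{-t^2}$ for all $t\ge0$. Taking $t^2=3\xi$ proves (ii). Integrating the tail gives $\|h\|_{L^{32\xi}}\le C\eta$ and $\|e^h\|_{L^{32\xi}}\le C$, so $\|b\|_{L^{16\xi}}\le C\eta$.

The variables $W,f,g$ are independent. The coordinates of $e^b$ and $e^c$ are independent, with variances of order $\sigma^2$ and $\psi_2$-norms at most $C\sigma$. For a fixed vector $x$, a fixed matrix $S$ and $p\ge2$, it follows that

$$
\|x^\top f\|_{L^p}\le C\sigma\sqrt{mp}\,\|x\|,\qquad
\|g^\top Sf\|_{L^p}\le C\sigma^2mp\,\|S\|_F,\qquad
\big\|\|W\bar v\|\big\|_{L^p}\le C\sigma m\sqrt{rp}\,\|v\|. \tag{17}
$$

The first bound is the sub-Gaussian moment inequality, and it holds for $g$ too. The second follows by conditioning on $f$ and applying Minkowski's inequality to $\|Sf\|^2$. The third follows by applying Minkowski's inequality to $\|W\bar v\|^2$.

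Put $S_1=\sqrt{m\gamma^\star}$, $S_2=\sigma m\|u\|\|v\|$ and $S_3=\sigma^2m\|\Lambda^{-1}\|_F$. Let $D^0=\mathcal L+g^\top\Lambda^{-1}f$. Its four summands are uncorrelated. By (A3), (17) and the singular value bounds on $L_j$ and $R_j$,

$$
\|D^0\|_{L^2}\asymp S_1+S_2+S_3,\qquad
\|\mathcal L\|_{L^p}+\|D^0\|_{L^p}\le C\big(\sqrt p\,(S_1+S_2)+pS_3\big).
$$

By (15),

$$
D_j^\star/a_j-D^0=(d-1)\mathcal L+g^\top(\Gamma-\Lambda^{-1})f-\bar u^\top W\Gamma f-g^\top\Gamma W\bar v+\bar u^\top W\Gamma W\bar v.
$$

Bound the first and last terms by Cauchy–Schwarz, and the middle three by conditioning on $W$. Using (16) and (17), we obtain

$$
\|D_j^\star-D^0\|_{L^p}\le C\eta\big(\sqrt p\,(S_1+S_2)+pS_3\big),\qquad 2\le p\le8\xi. \tag{18}
$$

Thus $s_j\asymp s\asymp S_1+S_2+S_3>0$. By (11), $S_3\le C\sigma\rho m\sqrt{r/\bar n}$, so $S_3\le C\vartheta s$. This proves (i).

By (14), $\|\bar u^\top f+g^\top\bar v-mZ_j\|_{L^2}\le C\chi S_1$. With (18), this gives

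$$\|D_j^\star-mZ_j\|_{L^2}\le C(\chi S_1+S_2+S_3)\le C\sqrt m\,\Delta .$$

Step 1 gives $\|u_{I_0}\|^2\le2\epsilon\|u\|^2$ and $\|v_{J_0}\|^2\le2\epsilon\|v\|^2$, which completes (iii).

Finally, $\widetilde U_j^\top\widetilde U_j/|I_j|\succeq\mathrm I/(4N_1)$ and $\det G_1\det G_2=\det\bar\Lambda\det\Lambda$. Hence $\bar D\le4(4\sqrt{N_1T_1}/\lambda)^r$ by (12), and (11) gives (iv). ∎

#### A.5.4 Proof of Lemma 4

Rescale the scores and $\theta$ so that $s=1$. Put $K^2=1+\vartheta^2\xi$ and $\beta^2=K^2\xi/(m\epsilon^3)\le1/C_0$. Lemma 3(i) gives $\|D_j^\star\|_{L^8}\le C$ and $\|D_j^\star\|_{L^p}\le CK\sqrt p$ for $2\le p\le8\xi$.

Let $D_j'=D_j^\star\mathbf 1\{|D_j^\star|\le CK\sqrt\xi\}$. For a suitable $C$, Markov's inequality gives $\mathbb P(D_j'\ne D_j^\star)\le e^{-8\xi}$. Truncation changes each of the first two moments by at most $Ce^{-4\xi}\le C/m$. Moreover, $\|D_j'\|_{L^p}\le CK\sqrt p$ for every $p\ge2$. For $a\in\{1,2\}$ and integers $p\ge2$,

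$$
\mathbb E|D_j'|^{ap}\le\big(\mathbb E|D_j'|^{4a}\big)^{1/2}\big(\mathbb E|D_j'|^{2a(p-2)}\big)^{1/2}\le C\,p!\,(CK^2)^{p-2}.
$$

Multiplying by $\mathbf 1\{j\in\mathcal H\}$ multiplies these moments by $\epsilon$. Apply Bernstein's inequality with $t=2\xi$, noting that $\sqrt{m\xi}\le\beta\epsilon^{3/2}m$ and $K^2\xi=\beta^2\epsilon^3m$. Together with Lemma 3(ii), this shows that except with probability $Ce^{-2\xi}$:

- the sums over $\mathcal H$ of $1$, $s_j^2$ and $D_j^{\star2}$ equal $\epsilon m(1+O(\beta\epsilon))$, and $|\sum_{\mathcal H}D_j^\star|\le C\beta\epsilon^2m$;
- $|\sum_{j=1}^mD_j^{\star2}-m|+|\sum_{j=1}^mD_j^\star|\le C\beta\epsilon^{3/2}m$;
- $\max_j|D_j^\star|\le C\beta\epsilon^{3/2}\sqrt m$ and $\max_j|w_j-1|\le C\eta\le1/2$.

It follows that $|\tilde\theta-\theta^\star|\le C\beta\epsilon$ and $|\bar\theta-\theta^\star|\le C\beta\epsilon^{3/2}$. The triangle inequality in $\mathbb R^{\mathcal H}$ then gives $\widehat V=m(1+O(\beta\epsilon))$. Therefore both $\sum_{\mathcal M}s_j^2/\widehat V$ and $\|X(\theta^\star)\|_2^2$ equal $1-\epsilon+O(\beta\epsilon)$. For large $C_0$, these estimates prove (i) and (ii).

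For $\theta\in\Theta$, we have $|X_j(\theta)-X_j(\theta^\star)|\le C\epsilon^{3/2}/\sqrt m$. Since $m^{-1/2}\le\beta$,

$$
\|X(\theta)\|_\infty\le C\beta\epsilon^{3/2},\qquad \|X(\theta)\|_2^2=1-\epsilon+O(\beta\epsilon+\epsilon^{3/2}).
$$

Taking $C_0$ large and $c_0$ small proves (iii). ∎

## Appendix B: Lower bounds on coverage error

Let $r=1$, $N_1=T_1=n$ and $N=T=n+1$. For $\lambda_0\ge1$, let $\mathcal P_n(\lambda_0)$ be the following class. Every row of $M^\star$ equals $(\lambda_0,\dots,\lambda_0,\theta^\star)$, with $|\theta^\star|\le1$. The noise entries are independent and centered, with variances in $[1/2,2]$ and $\mathbb E\exp(E_{k,s}^2/9)\le2$.

These problems satisfy (A1)–(A3) with $\kappa=5$ and $\mu=2$. They have $\gamma^\star\asymp1/n$ and $\rho\le2/(\lambda_0\sqrt n)$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $h>0$.*

*(a) For infinitely many $n$, and all $\lambda_0$ sufficiently large given $n$, the interval of [XYW24] has coverage at most $1-\alpha-c_\alpha/\sqrt n$ at some member of $\mathcal P_n(\lambda_0)$.*

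*(b) Let $\lambda_0=\lambda_0(n)\ge1$ be arbitrary. Consider any possibly randomized interval whose width is at most $h/\sqrt n$ with probability tending to one when $\theta^\star=0$ and the noise is standard Gaussian. For large $n$, its largest absolute coverage error over $\mathcal P_n(\lambda_0)$ is at least $\exp(-C_{\alpha,h}n)$.*

When $\lambda_0\ge\sqrt n$, Corollary 1(iii) attains error $O(\exp(-n/\log^2n))$ on a class containing $\mathcal P_n(\lambda_0)$. The exponent in (b) is thus sharp up to logarithms. Part (a) rests on the lattice effect studied in [BCD02]. Part (b) is a quantitative relative of Hoeffding's bounded completeness theorem [Hoe77].

### B.1 Proof of part (a)

Take $\theta^\star=0$ and Rademacher noise, and let $\bar e$ be the average of the coordinates of $e^b$. Fix $n$ and let $\lambda_0\to\infty$.

For each of the finitely many noise realizations, the leading singular vectors of the left and upper submatrices converge to their noiseless versions, and the residuals stay bounded. In the estimator of [XYW24], the weights on the control units therefore tend to $1/n$, and the weights on the pre-treatment periods tend to zero. The denoised last column tends to $\bar e\mathbf 1$. The point estimate thus tends to $\bar e$, and the variance estimate tends to $(1-\bar e^2)/n$. For large $\lambda_0$, the interval misses zero whenever $|n\bar e|>z_\alpha\sqrt n$.

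There are infinitely many even $n$ with $z_\alpha\sqrt n\in(2j+\frac32,2j+2)$ for some integer $j$, because this sequence diverges with vanishing increments. For such $n$, Stirling's formula and the midpoint rule bound the coverage by

$$
\mathbb P(|n\bar e|\le2j)=2\Phi\Big(\frac{2j+1}{\sqrt n}\Big)-1+O_\alpha(1/n)\le1-\alpha-\frac{c_\alpha}{\sqrt n}.\qquad∎
$$

### B.2 Proof of part (b)

Write $\mathrm{err}$ for the largest absolute coverage error. Keep the noise outside the last column standard Gaussian.

Let $J=\lceil4/(1-\alpha)\rceil$ and $a=2hJ$. An interval of width at most $h/\sqrt n$ contains at most one of the points $2hj/\sqrt n$, $j\in[J]$. For large $n$, some $\theta_0\in(0,a/\sqrt n]$ is therefore covered with probability at most $(1-\alpha)/2$ in the Gaussian problem with $\theta^\star=0$.

Let $\phi(e)\in[0,1]$ be the probability of covering $\theta_0$ when the observed last column is $\theta_0\mathbf 1+e$. Put $P=\mathcal N(0,1)$ and $Q=\mathcal N(-\theta_0,1)$. For a signed measure $\nu$, define

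$$
t_k(\nu)=\sum_{|S|=k}\int\phi\,d\big(\nu^{\otimes S}\otimes P^{\otimes S^c}\big).
$$

Then $t_0\ge1-\alpha-\mathrm{err}$ and $\sum_kt_k(Q-P)=\int\phi\,dQ^{\otimes n}\le(1-\alpha)/2$.

The function $dQ/dP-1$ is centered under $P$, with second moment $e^{\theta_0^2}-1\le2a^2/n$. Its products over distinct sets $S$ are orthogonal, so

$$
|t_k(Q-P)|\le\sqrt{(2a^2)^k/k!}\le e^{a^2}. \tag{19}
$$

Choose $k_0=k_0(\alpha,h)$ so that $\sum_{k>k_0}|t_k(Q-P)|\le(1-\alpha)/8$.

We now cancel the mean of $Q-P$ with a distant atom. For a constant $K$, put $L=K\sqrt n$, $\beta=\theta_0/L$ and $\nu=Q-P+\beta(\delta_L-\delta_0)$. Expand $t_k(\nu)$ according to the set of coordinates that receive $\beta(\delta_L-\delta_0)$, and apply the argument for (19) to the remaining coordinates. This gives

$$
|t_k(\nu)-t_k(Q-P)|\le e^{a^2}\sum_{j\ge1}\binom nj(2\beta)^j\le e^{a^2}(e^{2a/K}-1).
$$

Choose $K=K(\alpha,h)$ so that the right side is at most $(1-\alpha)/(8k_0)$. Combining the preceding bounds,

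$$
\frac{1-\alpha}4\le\mathrm{err}+\sum_{k=1}^{k_0}|t_k(\nu)|. \tag{20}
$$

Finally, put $p=e^{-L^2}$ and

$$
P'=(1-p-p\beta)P+p(Q+\beta\delta_L),\qquad P''=(1-p-p\beta)P+p(P+\beta\delta_0).
$$

Both are centered probability laws. Their variances tend to one, and their integrals of $e^{x^2/9}$ tend to $\sqrt{9/7}<2$. They are thus admissible noise laws for large $n$.

Since $\nu=(P'-P'')/p$, each term of $t_k(\nu)$ is $p^{-k}$ times a signed sum of $2^k$ coverage probabilities at $\theta^\star=\theta_0$. For $k\ge1$ the signs sum to zero, so $|t_k(\nu)|\le(2n/p)^k\,\mathrm{err}$. By (20),

$$
\mathrm{err}\ge\frac{1-\alpha}{4(k_0+1)}\,(2n)^{-k_0}e^{-k_0K^2n}\ge e^{-C_{\alpha,h}n}.\qquad∎
$$
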